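\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate,natbib,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}

\begin{document}
\title{How many components does a mixture proposal need?\\[1ex]
\large A local formula for tame targets and a sharp exponent for smooth ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Incremental Mixture MCMC (AIMM) builds an independence proposal from Gaussian components, each fitted to the target near a single point. We ask how many components are needed in a fixed dimension $d$, and what is lost by fitting them locally rather than jointly. For targets in a tame (o-minimal) family, such as all densities with a polynomial potential of given degree, the total variation error of the best $M$-component mixture is governed by one local quantity: the mass of the largest half-height ellipsoid at a random point. This holds up to an additive $\eps$ and a factor in $M$ that depends only on $\eps$ and the family. With the same slack, the optimum is attained by equally weighted, locally shaped components centred at independent draws from the target. For $e^{-NV}$ with $V$ analytic on a closed cube, we deduce that the error of $N^a$ components has a limiting profile in $a$, whatever the singularities of $V$. For $C^s$ potentials, $s\ge4$, with derivatives bounded by $N$ and a Gaussian tail bound outside a fixed ball, the worst-case number of components is $N^{\max\{d/s,(d-1)/4\}}$ up to logarithms. For large $N$, a tempered variant of AIMM with Hessian-based covariances attains this number with high probability, with importance weights at most $4$.\\
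\textbf{keywords}: Adaptive MCMC, Gaussian mixture, Independence sampler, Local adaptation, o-minimality, Singular model.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study Gaussian mixtures as independence proposals for a density $\pi$ on $\R^d$. Such a proposal is efficient only if it is close to $\pi$, and the cost of evaluating it grows with the number of components. The basic quantity is therefore
\[
e_M(\pi)=\inf\{\|\pi-Q\|:\ Q\text{ is a mixture of at most $M$ nondegenerate Gaussians}\},
\]
where $\|\cdot\|$ is the total variation distance. The weights, means and covariance matrices are unrestricted.

There are two ways to build the mixture. Global methods fit all components jointly \citep{cappe,giordani}. Local methods attach a component to a point and shape it according to the target near that point \citep{givens,raftery,bornkamp,fasiolo}. The Adaptive Incremental Mixture MCMC algorithm (AIMM) of \citet{maire} is local: it adds a component wherever a proposed state has a large importance weight. Maire et al.\ argue for local adaptation through experiments on curved and multimodal targets, and they observe that its cost depends largely on the number of components created. Their theory concerns ergodicity. It leaves open how many components a target needs, and whether a local rule can come close to that number.

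Existing approximation results do not settle these questions. \citet{li}, whose work motivated AIMM, obtain a Kullback--Leibler rate $1/M$, but the difficulty of the target is contained in the constant. \citet{ma} study best finite approximations of Gaussian location mixtures. For concentrating densities $e^{-NV}$, one component suffices when $V$ has a unique nondegenerate minimum \citep{schillings}, and one per mode suffices when it has finitely many \citep{lu}; see also \citet{egea} on multimodal Laplace-based sampling. For singular $V$ the asymptotics of the normalizing constant are well understood \citep{watanabe}, but we know of no corresponding theory for $e_M$.

Our main result is a local formula for $e_M$. Let $v(x)$ be the largest volume of an ellipsoid centred at $x$ on which $\pi\ge\pi(x)/2$, and let $m(x)=\pi(x)v(x)$. In any tame family of targets, we prove that
\[
\pi\{m<1/(\Lambda M)\}-\eps\ \le\ e_M(\pi)\ \le\ \pi\{m<\Lambda/M\}+\eps ,
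\]
where $\Lambda$ depends only on $\eps$ and the family. Tameness holds for every family given by a fixed formula in polynomials, exponentials and logarithms, with arbitrary coefficients. The upper bound is attained by a local rule with centres drawn from $\pi$. Thus, up to an arbitrarily small error, joint optimization saves at most a constant factor in the number of components. No assumption is made on the concentration, the curvature or the tails.

We then consider targets $e^{-U}$ whose potential has derivatives of orders $2$ to $s$ bounded by $N$, where $s\ge4$, and satisfies a tail condition. Nothing is assumed about the shape of the set of modes. We determine the worst-case number of components up to logarithms, and show that a tempered variant of AIMM attains it without access to draws from $\pi$. The dimension is fixed throughout. Our covariance rules differ from the empirical neighbourhood rule of \citet{maire}, which we do not analyse.

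Several ideas come from elsewhere. The key step, Lemma~\ref{lem:key}, shows that a short move along any tame field of segments nearly preserves volume. It uses the fact that the Jacobian of such a move is a polynomial in the step size, as in \citet{milnor}, together with a bound on the number of preimages, as in the work of \citet{katz} on Kakeya sets. Half-height ellipsoids play the role that Macbeath regions play for convex bodies \citep{barany}. The passage to a finite mixture is Maurey's sampling argument. For smooth targets we adapt the localization of nonnegative functions due to \citet{fefferman}. Our spherical lower bound has the same scaling as the approximation of a ball by polytopes \citep{dudley}.

Section~\ref{sec:ex} gives an example. Section~\ref{sec:mix} defines the two constructions and Section~\ref{sec:res} states the results. Section~\ref{sec:disc} discusses their limits, and the appendices contain the proofs.

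\section{Introductory example}
\label{sec:ex}

\begin{example}
\label{ex}
On $[-1,1]^3$, let
\[
\pi_N(x)\propto\exp\{-Nx_1^2\,g(x)^2\},\qquad g(x)=x_2-x_3^2 .
\]
This is the posterior under a flat prior when $x_1g(x)$ is observed to be zero with Gaussian noise of variance $1/(2N)$.
\end{example}

For each fixed $x_1\neq0$ the target is banana-shaped in $(x_2,x_3)$, and the thickness of the banana depends on $x_1$. The modes form a plane and a parabolic cylinder. As $N$ grows, the mass collects near their intersection, where the Hessian of the potential vanishes. One might expect a critical power of $N$ below which all mixtures fail and above which some mixture succeeds. There is none. We show in Section~\ref{sec:exctd} that
\begin{equation}
\label{eq:ex}
\lim_{N\to\infty}e_{\lceil N^a\rceil}(\pi_N)=1-4a,\qquad 0\le a\le 1/4 .
\end{equation}
The left side involves an optimization over all mixtures. The calculation will only require fitting one ellipsoid at one typical point.

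\section{Locally adapted mixtures}
\label{sec:mix}

We write $\B$ for the closed unit ball, $B(x,\rho)=x+\rho\B$, $|S|$ for the Lebesgue measure of $S$, and $\varphi$ for the standard normal density on $\R^d$. Distributions are identified with their densities.

\subsection{Transition kernel}

The independence sampler with proposal $Q$ accepts a move from $x$ to $y$ with probability $1\wedge W(y)/W(x)$, where $W=\pi/Q$. Its stationary acceptance rate is $\mathsf{ACC}=\iint\pi(x)Q(y)\wedge\pi(y)Q(x)\,dx\,dy$, and
\begin{equation}
\label{eq:acc}
(1-\|\pi-Q\|)^2\le\mathsf{ACC}\le1-\|\pi-Q\| .
\end{equation}
Indeed, the integrand is at least $(\pi\wedge Q)(x)(\pi\wedge Q)(y)$, and $1-\mathsf{ACC}=\|\pi\otimes Q-Q\otimes\pi\|$. If moreover $W\le\overline W$ everywhere, the chain is within $(1-1/\overline W)^n$ of $\pi$ after $n$ steps, and its spectral gap is at least $1/\overline W$ \citep{liu,mengersen}.

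\subsection{Increment design}
\label{sec:design}

Suppose $\pi(x)>0$. A \emph{half-height ellipsoid} at $x$ is a set $x+A\B$, with $A$ an invertible matrix, on which $\pi\ge\pi(x)/2$. Let $v(x)$ be the supremum of their volumes, with $v(x)=0$ if there is none or if $\pi(x)=0$. The \emph{local mass} at $x$ is
\[
m(x)=\pi(x)v(x)\in[0,2].
\]
It is invariant under affine changes of variables.

Where $v(x)>0$, choose a half-height ellipsoid $x+A(x)\B$ of volume at least $v(x)/2$. This does not require the normalizing constant. Given $t>0$ and independent draws $X_1,\dots,X_M$ from $\pi$, the \emph{local mixture} is
\begin{equation}
\label{eq:local}
\widehat Q_M=\frac1M\sum_{i=1}^M\Nor\big(X_i,\ t^2A(X_i)A(X_i)^{\mathsf T}\big).
\end{equation}
Each component is chosen without reference to the others.

\subsection{Incremental process}
\label{sec:alg}

The second construction uses derivatives of the target instead of draws from it. Let $\pi\propto e^{-U}$, let $s\ge4$ be an integer, and let $N$ bound the derivatives of $U$, as in Assumption \textbf{A}1 below. Norms of derivatives are operator norms of multilinear forms. Put $L=d\log N$ and $\sigma=L^{-3}$. For an inverse temperature $\theta\in[1/N,1]$, define
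\begin{align}
r(x)^{-1}&=\max\big(\{(\theta N)^{1/s}\}\cup\{\|\theta\nabla^jU(x)\|^{1/j}:4\le j<s\}\big),\notag\\
G(x)&=\theta\nabla^2U(x)+8L\,r(x)^{-2}I,\label{eq:G}\\
k_x(y)&=\exp\{-(y-x)^{\mathsf T}G(x)(y-x)/(2\sigma^2)\}.\notag
\end{align}
Within distance $r(x)$ of $x$, the function $\theta U$ is a cubic polynomial up to a bounded error. For $s=4$ and $\theta=1$ the rule is simply $G=\nabla^2U+8L\sqrt N\,I$.

\begin{algorithm}[ht]
\caption{Tempered incremental mixture}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $J=\lfloor\log_2N\rfloor$, $Q_0=\varphi$, $M=1$, $u=U(0)$
\For{$j=0,\dots,J$}
\State Set $\theta=2^{j-J}$, $f=e^{-\theta U}$ and $H=0$
\For{$\lceil L^{6d+2}M\rceil$ iterations (or more, if $j=J$)}
\State Propose $\tilde X\sim Q=\frac1{10}\varphi+\frac1{10}Q_0+\frac45H/\!\int\!H$ \quad (read $H/\!\int\!H$ as $Q_0$ if $H=0$)
\State Call $\tilde X$ \emph{eligible} if $|\tilde X|\le2$, $\theta(U(\tilde X)-u)\le2L$ and $G(\tilde X)\succ0$
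\State If $\tilde X$ is eligible and $f(\tilde X)>H(\tilde X)$, replace $H$ by $H+f(\tilde X)k_{\tilde X}$
\EndFor
\If{$j<J$ and $H\neq0$}
\State Let $M$ be the number of components of $H$
\State Let $Q_0$ be their equally weighted mixture, each normalized to mass one
\State Let $u$ be the least value of $U$ at their centres
\EndIf
\EndFor
\State \textbf{Output:} the proposal $Q$ formed from the final $H$
\end{algorithmic}
\end{algorithm}

As in AIMM, Algorithm~\ref{alg} adds a component when the importance weight of a proposed state exceeds a threshold. Here the weight is $f/H$, taken against the unnormalized mixture, so $U$ is needed only up to an additive constant. The accept/reject step has no influence on the increments and is omitted.

\subsection{Example~\ref{ex} (ctd.)}
\label{sec:exctd}

Integrating out $x_1$ leaves a function of $g$ of order $\min\{1,1/(\sqrt N|g|)\}$, which is asymptotic to a constant times $1/(\sqrt N|g|)$ when $\sqrt N|g|\to\infty$. Hence the normalizing constant has order $N^{-1/2}\log N$, and the marginal density of $x_3$ is bounded uniformly in $N$. Moreover $\tau=\log(1/|g|)/\log N$ tends in law to the uniform distribution on $[0,1/2]$, and $\sqrt Nx_1g$ tends to $\Nor(0,1/2)$.

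Fix a small $\eta>0$ and consider points with $\eta\le\tau\le1/2-\eta$, $\eta\le\sqrt N|x_1g|\le1/\eta$ and $|x_3|\le1-\eta$. The constants $c,C$ may depend on $\eta$. For large $N$, the points $x+h$ with
\[
(h_1/x_1)^2+\{(h_2-2x_3h_3)/g\}^2+h_3^2/|g|\le c^2
\]
form a half-height ellipsoid, because $x_1$ and $g$ change there by factors $1+O(c)$. This gives $m(x)\ge c|g|^{1/2}/\log N$.

Conversely, let $x\pm h$ lie in a half-height ellipsoid at $x$, with the sign chosen so that $h_1x_1\ge0$. Then $|g(x+th)|\le C|g(x)|$ for $0\le t\le1$, and a second difference gives $h_3^2\le C|g(x)|$. The ellipsoid lies in a slab of probability at most $C|g|^{1/2}$, so $m(x)\le C|g|^{1/2}$.

Thus $\log(1/m)/\log N$ tends in law to the uniform distribution on $[0,1/4]$, and \eqref{eq:ex} follows from Theorem~\ref{th:local} below.

\section{The number of components}
\label{sec:res}

\subsection{Notation}

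Fix an o-minimal expansion of the real field \citep{dries}. The reader may take $\R_{\mathrm{an},\exp}$, in which polynomials, $\exp$, $\log$ and restrictions of analytic functions to compact cubes are definable \citep{driesmiller}. We use four standard facts from \citet{dries}.
\begin{enumerate}[(F1)]
\item Anything described by a first-order formula in definable objects is definable.
\item From a definable family of nonempty sets one can choose a point in each set definably. There is a \emph{standard choice}, given by a fixed first-order formula in the set.
\item In a definable family of sets, the finite members have bounded cardinality.
\item A definable map on $S\subset\R^d$ is $C^1$ on an open subset of $S$ whose complement in $S$ is null.
\end{enumerate}
A family of densities is \emph{tame} if all its members have the form $F(\vartheta,\cdot)$ for a single definable function $F$ on $\R^p\times\R^d$. The normalizing constant may be one of the parameters. Each of the four test targets of \citet{maire}, with all its parameters left free, gives a tame family. By (F4), $v>0$ holds $\pi$-almost everywhere. We take $A(x)$ in \eqref{eq:local} to be the standard choice.

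\subsection{Main results}

\subsubsection{Tame targets}

\begin{theorem}
\label{th:local}
For every tame family $\mathcal P$ of densities on $\R^d$ there is a constant $K\ge1$ with the following property. Let $\eps\in(0,1)$, $t=\eps/K$ and $\Lambda=\lceil(K/\eps)^{2d+2}\rceil$. Then, for all $\pi\in\mathcal P$ and $M\ge1$,
\begin{equation}
\label{eq:main}
\pi\Big\{m<\frac1{\Lambda M}\Big\}-\eps\ \le\ e_M(\pi)\ \le\ \E\|\widehat Q_M-\pi\|\ \le\ \pi\Big\{m<\frac{\Lambda}{M}\Big\}+\eps .
\end{equation}
In particular,
\begin{equation}
\label{eq:oracle}
\E\|\widehat Q_{\Lambda^2M}-\pi\|\le e_M(\pi)+2\eps .
\end{equation}
If $\mathcal P$ consists of the densities proportional to $e^{-P}$ on $\R^d$ or on a cube, with $P$ a polynomial of degree at most $D\ge1$, one can take $K\le(2D)^{C}$ with $C$ depending only on $d$.
\end{theorem}

See Appendix~\ref{app:local} for the proof. By \eqref{eq:acc}, the law of $m$ also controls the best acceptance rate available with $M$ components.

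\begin{remark}
Some uniform regularity is necessary. Divide $[0,1]$ into $2n$ equal intervals and let $\pi$ be uniform on every second one. Then $m\le1/n$ everywhere, while $e_1(\pi)$ stays away from $1$ as $n\to\infty$.
\end{remark}

\begin{remark}
The bound in terms of $D$ covers posteriors without sufficient statistics. Suppose that $\pi\propto e^{-U}$ on a cube, where $U$ is holomorphic and $O(N)$ on a fixed complex neighbourhood, as for $N$ observations with uniformly analytic log-likelihoods. For fixed $\eps$, a Chebyshev expansion gives a polynomial $P$ of degree $O(\log N)$ with $|U-P|\le\eps/2$. By \eqref{eq:oracle}, the local mixture built for $e^{-P}$ with $(\log N)^{O(1)}M$ components has expected distance at most $e_M(\pi)+4\eps$ from $\pi$.
\end{remark}

The behaviour seen in Example~\ref{ex} is an instance of a general limit theorem.

\begin{theorem}
\label{th:analytic}
Let $V$ be real analytic near a closed cube $\Xset\subset\R^d$ and nonconstant on it, and let $\pi_N\propto e^{-NV}\one_\Xset$. Under $\pi_N$, the variable $\log(1/m)/\log N$ converges in law to some $\zeta_V\ge0$. For every $a>0$ with $\Prob(\zeta_V=a)=0$,
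\[
\lim_{N\to\infty}e_{\lceil N^a\rceil}(\pi_N)=\Prob(\zeta_V>a).
\]
If all minimizers of $V$ on $\Xset$ are interior points, then $\zeta_V\le(d-1)/4$ almost surely.
\end{theorem}

See Appendix~\ref{app:analytic} for the proof.

\subsubsection{Smooth targets}

Fix an integer $s\ge4$. Let $\mathcal S_s(N)$ be the class of densities $\pi=e^{-U}/Z$ on $\R^d$, with $\min U=0$, such that:
\begin{enumerate}[\textbf{A}1.]
\item $U$ is $C^s$ on $B(0,4)$, and $\|\nabla^jU\|\le N$ there for $2\le j\le s$.
\item $U(x)\ge d\log N+|x|^2/2$ for $|x|>1$.
\end{enumerate}
For a posterior, $N$ is proportional to the sample size or the noise precision, and \textbf{A}2 says that the unit ball has been scaled to contain the plausible parameters. No identifiability, convexity or nondegeneracy is assumed. Put
\[
\kappa=\max\{d/s,\ (d-1)/4\}.
\]
In the next two theorems $C$ and $N_0$ depend only on $d$ and $s$.

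\begin{theorem}
\label{th:smooth}
\begin{enumerate}[(i)]
\item For $N\ge N_0$ and every $\pi\in\mathcal S_s(N)$, there is a mixture $Q$ of at most $(\log N)^CN^\kappa$ Gaussians with $\sup\pi/Q\le1+C/\log N$.
\item For every $\eps>0$ there is $c>0$ such that, for all large $N$, some $\pi\in\mathcal S_s(N)$ has $e_M(\pi)\ge1-\eps$ for all $M\le cN^\kappa$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{th:alg}
Let $N\ge N_0$ and $\pi\in\mathcal S_s(N)$. With probability at least $1-1/N$, Algorithm~\ref{alg} completes its prescribed iterations after at most $(\log N)^CN^\kappa$ proposals. On the same event, from then on and however long the last stage is continued, $Q$ has at most $(\log N)^CN^\kappa$ components and
\[
\sup_{x\in\R^d}\pi(x)/Q(x)\le4 .
\]
\end{theorem}

See Appendices~\ref{app:smooth} and~\ref{app:alg} for the proofs.

\begin{remark}
On this event, the independence sampler with the output $Q$ is within $(3/4)^n$ of $\pi$ after $n$ steps. Its asymptotic variance is at most $7$ times that of independent sampling, for every function in $L^2(\pi)$. These constants are the same in every dimension.
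\end{remark}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{th:local} supports the case for local adaptation made by \citet{maire}. Within a tame family and up to a prescribed error, a target that is hard for the local mixture is hard for every Gaussian mixture. Theorems~\ref{th:smooth} and~\ref{th:alg} identify two sources of difficulty. The term $N^{d/s}$ comes from small separate wells. It is also the order of the number of deterministic evaluations needed to sample a $C^s$ potential on a cube by any method \citep{holzmuller}. The term $N^{(d-1)/4}$ comes from curvature, and no amount of smoothness removes it.

The constants are large. The factor $\Lambda$ grows rapidly with $d$, and we have not optimized $N_0$ or the powers of $\log N$. Theorem~\ref{th:local} counts components and does not bound the cost of finding the ellipsoids or drawing the centres. Theorem~\ref{th:alg} counts evaluations of $U$ and its derivatives, but its optimality is in the worst case. We do not know whether a rule triggered by single importance weights can satisfy \eqref{eq:oracle} for every tame family.

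\begin{appendices}

\section{Proof of Theorem \ref{th:local}}
\label{app:local}

In this appendix $c$ and $C$ depend only on $d$. The difficulty is that the ellipsoids at nearby points need not resemble each other. They could, in principle, pile up on a small set and miss the rest of the target. The next lemma excludes this, and it also yields the lower bound.

\subsection{Moving along a tame field of segments}

\begin{lemma}
\label{lem:key}
For every definable family of pairs $(S,X)$, with $S\subset\R^d$ and $X:S\to\R^d$, there is $K_0\ge1$ such that the following holds. Suppose that a set $S^+$ of finite measure contains $x+tX(x)$ for all $x\in S$ and $t\in[0,1]$. Then, for every Borel set $T$ and every $t\in[0,1]$,
\[
\big|\{x\in S:x+tX(x)\in T\}\big|\ \ge\ |S\cap T|-K_0\,t\,|S^+| .
\]
\end{lemma}

\begin{proof}
Let $O$ be the set of interior points of $S$ near which $X$ is $C^1$. By (F4), $|S\setminus O|=0$. For $\eta>0$ put
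\[
F_\eta=O^c\cup\{|x|\ge1/\eta\},\qquad
\chi(x)=\min\{1,(\operatorname{dist}(x,F_\eta)/\eta-1)_+\}.
\]
The field $Y=\chi X$, extended by zero, is Lipschitz with compact support in $O$. Let $\Psi_t(x)=x+tY(x)$ and $n_t(y)=\#\{x\in S:\Psi_t(x)=y\}$. Let $J_t=\det(I+t\nabla Y)$, which is defined almost everywhere and bounded. The area formula gives
\begin{equation}
\label{eq:area}
\int_S\one_T(\Psi_t(x))\,|J_t(x)|\,dx=\int_Tn_t(y)\,dy .
\end{equation}

We bound $n_t$ on both sides. Since $|S|<\infty$, \eqref{eq:area} shows that $n_t$ is finite almost everywhere. The fibres of $\Psi_t$ form a definable family, with $\eta$, $t$ and $y$ among the parameters. By (F3) the finite fibres have at most $k$ points, where $k$ depends only on the family. Also $\Psi_t(S)\subset S^+$. Hence $n_t\le k\one_{S^+}$ almost everywhere, and
\[
\int_S|J_t|\le k|S^+|,\qquad 0\le t\le1 .
\]
Next let $y\in S$. By Brouwer's theorem, the bounded continuous map $x\mapsto y-tY(x)$ has a fixed point $x$. It lies in $S$, since otherwise $Y(x)=0$ and $x=y$. Hence $n_t\ge\one_S$.

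For each $x$, $J_t(x)-1$ is a polynomial in $t$ of degree at most $d$ that vanishes at $0$. Lagrange interpolation at $0,1/d,\dots,1$ gives $|J_t-1|\le Ct\sum_{i=1}^d|J_{i/d}-1|$. Therefore $\int_S|J_t-1|\le C(k+1)t|S^+|$. With \eqref{eq:area} and $n_t\ge\one_S$, this gives
\[
|\{x\in S:\Psi_t(x)\in T\}|\ge|S\cap T|-C(k+1)t|S^+| .
\]
For each $x\in O$ we have $\chi(x)=1$ once $\eta$ is small. Dominated convergence as $\eta\to0$ finishes the proof.
\end{proof}

The following tube estimate is well known; see \citet{wongkew} for algebraic sets. We derive it from Lemma~\ref{lem:key}.

\begin{lemma}
\label{lem:tube}
For every definable family of sets $T\subset\R^d$ there is $K_1\ge1$ such that, for all $z\in\R^d$ and $R,\rho>0$,
\[
\big|\{x\in B(z,R):B(x,\rho)\text{ meets both $T$ and }T^c\}\big|\le K_1\rho R^{d-1}.
\]
\end{lemma}

\begin{proof}
Enlarge the family by affine images and complements. It is then enough to take $z=0$, $R=1$, $\rho\le1$, and to bound the measure of $S'=\{x\in S:B(x,\rho)\not\subset T\}$, where $S=T\cap\B$. On $S'$ use the standard choice to pick $X(x)\in\B$ with $x+\rho X(x)\notin T$, and set $X=0$ elsewhere. Lemma~\ref{lem:key}, with $S^+=2\B$ and $t=\rho$, gives $|S\setminus S'|\ge|S|-K_0\rho|2\B|$.
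\end{proof}

\subsection{The upper bound}

Fix a unit vector $w$ and a level $\lambda>0$. Apply Lemma~\ref{lem:key} to
\[
S=\{\pi>\lambda,\ v>0\},\qquad X(x)=A(x)w,\qquad S^+=\{\pi>\lambda/2\}.
\]
One constant $K_0$ serves for all $\pi\in\mathcal P$, $w$ and $\lambda$. Integrating over $\lambda$, and using $\int_0^\infty|\{\pi>\lambda/2\}|\,d\lambda=2$, we obtain
\[
\pi\{x:x+\rho A(x)w\in T\}\ge\pi(T)-2K_0\rho
\]
for $0\le\rho\le1$. For $\rho>1$ this is trivial. Let $\phi_x$ be the law of $x+tA(x)\xi$, where $\xi\sim\varphi$, and let $\bar\phi=\int\phi_x\,\pi(dx)$. Taking $\rho=t|\xi|$ and $w=\xi/|\xi|$ and averaging over $\xi$ gives
\begin{equation}
\label{eq:bias}
\|\pi-\bar\phi\|\le2K_0t\sqrt d .
\end{equation}

Put $a=\Lambda/M$ and $\psi_x=\phi_x\one_{x+A(x)\B}\one_{\{m(x)\ge a\}}$. Let $\bar\psi=\int\psi_x\,\pi(dx)$ and $\widehat\psi=M^{-1}\sum_i\psi_{X_i}\le\widehat Q_M$. Then
\begin{equation}
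\label{eq:trunc}
\int(\bar\phi-\bar\psi)\le\pi\{m<a\}+\Prob(t|\xi|>1)\le\pi\{m<a\}+t\sqrt d .
\end{equation}
We have $\sup\phi_x\le Ct^{-d}/v(x)=Ct^{-d}\pi(x)/m(x)$, and $\pi(x)\le2\pi(y)$ for $y\in x+A(x)\B$. Hence $\psi_x(y)\le C\pi(y)/(at^d)$ for all $x$ and $y$. The variance of $\widehat\psi(y)$ is therefore at most $C\pi(y)\bar\psi(y)/(\Lambda t^d)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:var}
\E\int|\widehat\psi-\bar\psi|\le C(\Lambda t^d)^{-1/2}\int(\pi\bar\psi)^{1/2}\le C\eps/K .
\end{equation}
Since $\|\pi-\widehat Q_M\|\le\int(\pi-\widehat\psi)_+$, adding \eqref{eq:bias}--\eqref{eq:var} gives
\[
\E\|\pi-\widehat Q_M\|\le\pi\{m<a\}+CK_0\eps/K .
\]
This is the last inequality of \eqref{eq:main} when $K\ge CK_0$. The middle inequality holds by the definition of $e_M$.

\subsection{The lower bound}

Let $Q=\sum_{i\le M}w_i\phi_i$ be any Gaussian mixture. Put $T=\{m<1/(\Lambda M)\}$ and $\beta=\eps/4$. Since $\pi\wedge Q\le\sum_i\pi\wedge w_i\phi_i$,
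\[
\|\pi-Q\|\ge\pi(T)-\sum_i\int_T\pi\wedge w_i\phi_i .
\]
The terms with $w_i<\beta/M$ sum to at most $\beta$. It suffices to show that each remaining term is at most $3\beta w_i$.

By affine invariance we may assume $\phi_i=\varphi$. Let $K_1$ be the constant of Lemma~\ref{lem:tube} for the superlevel sets of all affine images of members of $\mathcal P$. Choose $R$ with $\Prob(|\xi|>R)\le\beta$ and $R^d\le C/\beta$. For $l=0,1,\dots$ put
\[
\lambda_l=2^l\,\frac{\beta w_i}{|R\B|},\qquad
\rho_l=2^{-l/d}\,\frac{c\beta^2R}{K_1}.
\]
We discard three sets. The first is the complement of $R\B$, and the second is $R\B\cap\{\pi<\lambda_0\}$. Each contributes at most $\beta w_i$ to $\int\pi\wedge w_i\varphi$. The third consists of the $x\in R\B$ such that, for some $l$, $\pi(x)\ge\lambda_l$ but $B(x,\rho_l)\not\subset\{\pi\ge\lambda_l\}$. By Lemma~\ref{lem:tube} its volume is at most $K_1R^{d-1}\sum_l\rho_l\le\beta$, if $c$ is small. As $\varphi\le1$, it also contributes at most $\beta w_i$.

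Any other point $x$ satisfies $\lambda_l\le\pi(x)<2\lambda_l$ for some $l$, and $B(x,\rho_l)$ is then a half-height ellipsoid. Hence
\[
m(x)\ge\lambda_l|\rho_l\B|=\beta w_i(c\beta^2/K_1)^d\ge\frac1{\Lambda M},
\]
provided that $K\ge CK_1$. So $x\notin T$. This proves \eqref{eq:main}. Using its last inequality with $\Lambda^2M$ components and its first with $M$ gives \eqref{eq:oracle}.

\subsection{Polynomial potentials}

The constant $K$ is at most $C(k+1)$, where $k$ bounds the size of the finite fibres in the two applications of Lemma~\ref{lem:key}. When $\pi\propto e^{-P}$, the superlevel sets and the half-height condition $P(y)\le P(x)+\log2$ are polynomial conditions of degree at most $D$. The set $O$, the cutoff $\chi$ and the standard choice are given by fixed first-order formulas. Each fibre is therefore defined over the real field by a formula with at most $C$ variables and $C$ polynomials, of degree at most $CD$. A cylindrical algebraic decomposition adapted to these polynomials has at most $(2D)^C$ cells \citep[Chapter~11]{basu}. The fibre is a union of cells of the induced decomposition of $\R^d$, so $k\le(2D)^C$. \qed

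\section{Proof of Theorem \ref{th:analytic}}
\label{app:analytic}

We use the theorem of \citet{comte}: in a globally subanalytic family of bounded sets, the volume is a polynomial in globally subanalytic functions of the parameters and their logarithms. In particular, it is definable in $\R_{\mathrm{an},\exp}$.

Assume $\min V=0$, write $v_N$ for the function $v$ of $\pi_N$, and let $Z_N=\int_\Xset e^{-NV}$. The half-height condition reads $y\in\Xset$ and $N(V(y)-V(x))\le\log2$, so $v_N(x)$ is globally subanalytic in $(N,x)$. For $h>0$ and rational $b$, put
\[
g(N,h)=|\{x\in\Xset:NV\le h\}|,\qquad g_b(N,h)=|\{x\in\Xset:NV\le h,\ v_N\le N^{-b}\}| .
\]
For fixed $h$ and $b$, the ratio $g_b/g\in[0,1]$ is a definable function of $N$. It is thus eventually monotone \citep[Chapter~3]{dries}, and converges.

The volume $|\{V\le t\}|$ is positive and tends to zero as $t\downarrow0$. By the same theorem and Puiseux expansion, it is asymptotic to $c\,t^\lambda(\log1/t)^q$ with $c,\lambda>0$ and $q\ge0$. Karamata's Abelian theorem gives
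\[
Z_N=\int_0^\infty e^{-h}g(N,h)\,dh\sim c\,\Gamma(\lambda+1)N^{-\lambda}(\log N)^q .
\]
The probability densities $e^{-h}g(N,h)/Z_N$ converge pointwise to a Gamma density, hence in $L^1$ by Scheff\'e's lemma. It follows that $NV$ is tight under $\pi_N$, and that
\[
\pi_N\{v_N\le N^{-b}\}=\int_0^\infty\frac{g_b(N,h)}{g(N,h)}\,\frac{e^{-h}g(N,h)}{Z_N}\,dh
\]
converges for every rational $b$.

Since $V$ is Lipschitz, $\pi_N\le CN^d$ and $c\min\{1/N,\operatorname{dist}(x,\partial\Xset)\}^d\le v_N(x)\le|\Xset|$, with constants depending on $V$ and $\Xset$. So $\log(1/v_N)/\log N$ is tight, and therefore converges in law. The same holds for $\log(1/m)/\log N$, because $\log(1/m)=NV+\log Z_N+\log(1/v_N)$. The limit $\zeta_V$ is nonnegative since $m\le2$. The family $\{\pi_N\}$ is tame. Letting $N\to\infty$ and then $\eps\to0$ in \eqref{eq:main} gives the limit of $e_{\lceil N^a\rceil}(\pi_N)$.

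Suppose finally that the minimizers are interior. Take a smooth cutoff $0\le\chi\le1$, supported in the interior of $\Xset$ and equal to $1$ near them. Replacing $V$ by $\chi V+(1-\chi)(1+|x|^2)$ on $\R^d$ changes $\pi_N$ by $o(1)$ in total variation. After a fixed dilation, the new density lies in $\mathcal S_s(C_sN)$ for each $s$ and all large $N$. Theorem~\ref{th:smooth}(i), whose proof does not use the present theorem, with $s$ large gives $e_{\lceil N^a\rceil}(\pi_N)\to0$ for every $a>(d-1)/4$. \qed

\section{Proof of Theorem \ref{th:smooth}}
\label{app:smooth}

From now on, constants and $o(1)$ terms depend only on $d$ and $s$, and $N$ is large. We write
\[
\delta=L^{-2},\quad\sigma=L^{-3},\quad\eta=L^{-5},\qquad
S=\{|x|\le1,\ U\le L\},\quad S^+=\{|x|\le2,\ U\le3L\}.
\]
A minimizer $x^*$ lies in $\B$, and $U(x)\le N|x-x^*|^2/2$ on $B(0,4)$. Hence $Z\ge cN^{-d/2}$. With \textbf{A}2 and $e^{-L}=N^{-d}$, this gives
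\begin{equation}
\label{eq:tail}
\pi\le CN^{-d/2}\varphi\qquad\text{outside }S .
\end{equation}
Take $\theta=1$ in \eqref{eq:G}, and put $|h|_x^2=h^{\mathsf T}G(x)h$ and $E_x(\rho)=\{y:|y-x|_x\le\rho\}$. Lemmas~\ref{lem:metric}--\ref{lem:mass} use only \textbf{A}1, $U\ge0$ and $1\le N\le e^L$ with $L$ large. They therefore also hold for $(\theta U,\theta N)$ in place of $(U,N)$, with the same $L$.

\subsection{Local geometry}

\begin{lemma}
\label{lem:metric}
Let $x\in S^+$ and $r=r(x)$.
\begin{enumerate}[(i)]
\item $G(x)\succeq Lr^{-2}I$.
\item If $y\in E_x(3\delta)$, then $|U(y)-U(x)|\le C/L$ and $|w|_y=(1+O(1/L))|w|_x$ for all $w$.
\item If $|y-x|\le r/2$ and $U(y)\le4L$, then $|y-x|_x\le C\sqrt L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r\le1$, $N\le r^{-s}$, and $\|\nabla^jU(x)\|\le r^{-j}$ for $4\le j<s$. Let $P(h)$ be the cubic Taylor polynomial of $U(x+h)$. For $|h|\le r$ we get $|U(x+h)-P(h)|\le(|h|/r)^4$, and so $P(h)\ge-1$.

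(i) For $|h|=r$, the inequality $P(h)+P(-h)\ge-2$ gives $\nabla^2U(x)[h,h]\ge-7L$. This proves (i). It also gives $|\nabla^2U(x)[w,w]|\le7|w|_x^2$ and $|w|\le r|w|_x$ for all $w$.

(ii) If $|h|_x\le1$, the two inequalities $P(\pm h)\ge-1$ bound the odd part of $P$:
\[
\big|\nabla U(x)[h]+\tfrac16\nabla^3U(x)[h,h,h]\big|\le1+3L+\tfrac12 .
\]
Applying this to $h$ and to $h/2$ bounds both terms by $CL$. By homogeneity and polarization,
\[
|\nabla U(x)[h]|\le CL|h|_x,\qquad|\nabla^3U(x)[h,w,w]|\le CL|h|_x|w|_x^2 .
\]
Now let $\rho=|y-x|_x\le3\delta$, so that $|y-x|\le\rho r$. Taylor expansion of $U$ and of $\nabla^2U$ gives
\[
|U(y)-U(x)|\le CL\rho,\qquad|(\nabla^2U(y)-\nabla^2U(x))[w,w]|\le CL\rho|w|_x^2 .
\]
Likewise $\|\nabla^jU(y)-\nabla^jU(x)\|\le C\rho r^{-j}$ for $4\le j<s$, whence $r(y)=(1+O(\rho))r$. By (i), the term $8Lr^{-2}|w|^2$ changes by $O(\rho)|w|_x^2$. As $L\rho\le3/L$, (ii) follows.

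(iii) The cubic $q(t)=1+P(t(y-x))$ is nonnegative on $[-2,2]$, and $q(0),q(1)\le5L$. Its fourth divided difference at $-1,0,1/2,1,2$ vanishes. So a fixed positive combination of $q(-1),q(1/2),q(2)$ equals a fixed positive combination of $q(0),q(1)$. All five values are therefore $O(L)$, and so is $q''(0)=\nabla^2U(x)[y-x,y-x]$. The other term of $|y-x|_x^2$ is at most $2L$.
\end{proof}

Call $\Zc\subset S^+$ a \emph{packing} if the ellipsoids $E_z(\eta)$, $z\in\Zc$, are disjoint. If $\Zc$ is maximal among packings contained in a set $T\subset S^+$, then the ellipsoids $E_z(3\eta)$ cover $T$, by Lemma~\ref{lem:metric}(ii).

\begin{lemma}
\label{lem:pack}
Every packing has at most $L^CN^\kappa$ points.
\end{lemma}

\begin{proof}
First consider finitely many points of the packing that satisfy $t\le r(z)<2t$ and lie in one Euclidean ball of radius $t/8$. Let $z_*$ be the one whose ellipsoid has the least volume. All their ellipsoids lie within distance $t/2$ of $z_*$, and $U\le4L$ on them. By Lemma~\ref{lem:metric}(iii) they lie in $E_{z_*}(C\sqrt L)$. Comparing volumes, there are at most $(C\sqrt L/\eta)^d\le L^C$ such points.

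It follows that at most $L^CN^{d/s}$ points have $r(z)=N^{-1/s}$. Any other point has $r(z)^{-j}=\|\nabla^jU(z)\|\le N$ for some $4\le j<s$. Then $t\le r(z)<2t$ for some $t=2^iN^{-1/j}$ in $[N^{-1/j},N^{-1/s}]$. There are $O(L)$ pairs $(j,t)$, so it remains to cover
\[
T=\{x\in S^+:\|\nabla^jU(x)\|\ge(2t)^{-j}\}
\]
by $L^CN^\kappa$ balls of radius $t$.

Define $\ell\in[t,1]$ by $N\ell^{s-j}=t^{-j}$. Put $F(y)=(t/\ell)^jU(\ell y)$, $T'=T/\ell$ and $a_*=(3L)^{1/j}t/\ell$. Then $\|\nabla^sF\|\le1$ on $B(0,4/\ell)$, and on $T'$ we have $0\le F\le a_*^j$ and $\|\nabla^jF\|\ge2^{-j}$. Let $n(a)$ be the least number of balls of radius $a$, centred in $T'$, that cover $T'$. With $a_0=2^{-s-1}$ we have $n(a_0)\le C\ell^{-d}$. We claim that
\begin{equation}
\label{eq:step}
n(b)\le C(a/b)^{d-1}n(a)\qquad\text{if }a_*\le a\le a_0\text{ and }b=\max\{a_*,a^{s/j}\}.
\end{equation}

Fix $z\in T'$ and let $p$ be the Taylor polynomial of $F$ at $z$ of degree $s-1$. At any $x\in T'\cap B(z,a)$,
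\[
|p(x)|\le a_*^j+a^s\le2b^j,\qquad\|\nabla^jp(x)\|\ge2^{-j}-a^{s-j}\ge2^{-j-1}.
\]
By equivalence of norms on polynomials, $\sup_{B(x,\rho)}|p|\ge c\rho^j\|\nabla^jp(x)\|$ for all $\rho>0$. Hence $B(x,Cb)$ meets both $\{|p|\le2b^j\}$ and its complement. By Lemma~\ref{lem:tube}, applied to the sublevel sets of $|p|$ for all polynomials of degree less than $s$, the $b$-neighbourhood of $T'\cap B(z,a)$ has volume at most $Cba^{d-1}$. A maximal $b$-separated subset of $T'\cap B(z,a)$ thus has at most $C(a/b)^{d-1}$ points. This proves \eqref{eq:step}.

If $a_*<a_0$, iterate \eqref{eq:step} from $a_0$. Each step but the last multiplies $\log(1/a)$ by $s/j>1$, and $\log(1/a_*)\le L$. So $a_*$ is reached in $O(\log L)$ steps, and $n(a_*)\le L^C\ell^{-d}(\ell/t)^{d-1}$. If $a_*\ge a_0$, this bound is immediate. Subdividing and scaling back, $T$ is covered by $L^C\ell^{-1}t^{1-d}$ balls of radius $t$.

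For fixed $N$ and $j$, $\ell^{-1}t^{1-d}$ is proportional to a power of $t$, so it is largest at an endpoint. It equals $N^{(d-1)/j}$ at $t=N^{-1/j}$, and $N^{d/s}$ at $t=N^{-1/s}$. Both are at most $N^\kappa$.
\end{proof}

\subsection{The upper bound}

Let $\Zc$ be a maximal packing in $S^+$, and partition $S^+$ into Borel cells $C_z\subset E_z(3\eta)$. Put $\phi_z=\Nor(z,\sigma^2G(z)^{-1})$ and $Q'=\sum_z\pi(C_z)\phi_z$.

Fix $y\in S$, so that $E_y(\delta)\subset S^+$. Let $w\in E_y(\delta)\cap C_z$. By Lemma~\ref{lem:metric}(ii), the norms at $y$, $w$ and $z$ agree up to factors $1+O(1/L)$, and so do $\pi(w)$ and $\pi(y)$. In particular,
\[
|y-z|_z^2\le(1+C_1/L)|y-w|_y^2+C\delta\eta,\qquad\text{where }\delta\eta/\sigma^2=1/L .
\]
Hence $\phi_z(y)\ge(1-C/L)\tilde\phi(w)$, where $\tilde\phi=\Nor(y,(1+C_1/L)^{-1}\sigma^2G(y)^{-1})$. Since $\delta/\sigma=L$,
\[
Q'(y)\ge(1-C/L)\,\pi(y)\int_{E_y(\delta)}\tilde\phi\ \ge\ (1-C'/L)\,\pi(y).
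\]
Let $Q$ be $(1-1/L)Q'$ plus the multiple of $\varphi$ that brings the total mass to one. That multiple is at least $\varphi/L$, so \eqref{eq:tail} gives $\pi\le Q$ outside $S$. With Lemma~\ref{lem:pack}, this proves (i).

\subsection{The lower bound}

\emph{A sphere.} Let $d\ge2$ and $U=c_0N(|x|^2-1/4)^2$. This gives a member of $\mathcal S_s(N)$ for a small constant $c_0$ and large $N$, and $Z\ge cN^{-1/2}$. On a half-height ellipsoid at $x$ we have $\big||y|^2-1/4\big|\le w$, where $w^2=(U(x)+1)/(c_0N)$. If the ellipsoid contains $x\pm h$, then $|h|^2\le2w$ and $|x\cdot h|\le w/2$. Since either $w\ge1/8$ or $|x|^2\ge1/8$, its volume is at most $Cw^{(d+1)/2}$. Hence, for all $x$,
\[
m(x)\le CN^{1/2}e^{-U(x)}\{(U(x)+1)/N\}^{(d+1)/4}\le CN^{-(d-1)/4}.
\]
Theorem~\ref{th:local}, for quartic potentials, gives $e_M(\pi)\ge1-\eps$ when $M\le c_\eps N^{(d-1)/4}$.

\emph{A lattice of wells.} Fix a large $h$, put $\ell=(C_0h/N)^{1/s}$, and let
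\[
U(x)=h\sum_{i=1}^d\sin^2(x_i/\ell)+c_0N(|x|^2-1/4)_+^{s+1}.
\]
This gives a member of $\mathcal S_s(N)$ for suitable constants $c_0,C_0$ and large $N$. Let $T$ be the set where $|\sin(x_i/\ell)|\le h^{-1/4}$ for all $i$. As $N\to\infty$, the factor of $e^{-U}$ coming from the second term tends in $L^1$ to the indicator of $B(0,1/2)$. So $\pi\le C_h$, and $\pi(T)$ tends to the share of $T$ in one period of the first factor. That share tends to $1$ as $h\to\infty$.

A Gaussian with a coordinate of standard deviation at least $\ell$ gives $T$ probability at most $Ch^{-1/4}$, because a wrapped normal law of variance at least one has bounded density. Choose $h$ so that this bound is at most $\eps/3$, and so that $\pi(T)\ge1-\eps/3$ for large $N$. Any other Gaussian has mass at least $1-\eps/3$ in a cube of side $C_\eps\ell$.

Given a mixture $Q$ with $M$ components, remove from $T$ the cubes of the components of the second kind. The remaining set has $Q$-probability at most $\eps/3$, and $\pi$-probability at least $1-\eps/3-C_hM(C_\eps\ell)^d$. Hence $\|\pi-Q\|\ge1-\eps$ when $M\le c_\eps N^{d/s}$. One of the two examples gives the exponent $\kappa$, which proves (ii). \qed

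\section{Proof of Theorem \ref{th:alg}}
\label{app:alg}

\subsection{The mass and number of the increments}

The next lemma is deterministic and holds for any sequence of proposed states.

\begin{lemma}
\label{lem:mass}
Let $f=e^{-U}$. Suppose that $x_1,\dots,x_M\in S^+$ satisfy $f(x_l)>\sum_{i<l}f(x_i)k_{x_i}(x_l)$ for every $l$, and let $H=\sum_if(x_i)k_{x_i}$. Then $M\le L^CN^\kappa$ and $\int H\le(3+o(1))\int f$.
\end{lemma}

\begin{proof}
For $z\in\R^d$ let $I(z)=\{i:z\in E_{x_i}(\delta)\}$, and let $n=n(z)$ be its size. Put $\nu=\varphi(0)|L\B|$. We claim that
\begin{equation}
\label{eq:overlap}
n(z)\le(3+o(1))\nu .
\end{equation}
Assume $n\ge1$. For $i\in I(z)$ put $\xi_i=(1+C/L)G(z)^{1/2}(x_i-z)/\sigma$. By Lemma~\ref{lem:metric}(ii), for $i,l\in I(z)$,
\[
f(x_i)=(1+o(1))f(z),\qquad|\xi_i|\le L+C',\qquad e^{-|\xi_i-\xi_l|^2/2}\le k_{x_i}(x_l).
\]
The hypothesis gives $\sum_{i\in I(z),\,i<l}e^{-|\xi_i-\xi_l|^2/2}\le1+o(1)$ for each $l\in I(z)$. Let $F$ be the sum of the normal densities with means $\xi_i$, $i\in I(z)$, and covariance $\frac12I$. Counting the diagonal terms once and the others twice,
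\[
\int F^2=\varphi(0)\sum_{i,l\in I(z)}e^{-|\xi_i-\xi_l|^2/2}\le(3+o(1))\varphi(0)\,n .
\]
On the other hand, $F$ has mass $(1-o(1))n$ in $B(0,L+\sqrt L)$, a ball of volume $(1+o(1))|L\B|$. The Cauchy--Schwarz inequality gives $(1-o(1))n^2\le|L\B|\int F^2$, and \eqref{eq:overlap} follows.

Since $\int k_{x_i}=|E_{x_i}(\delta)|/\nu$,
\[
\int H=\frac{1+o(1)}{\nu}\sum_i\int_{E_{x_i}(\delta)}f=\frac{1+o(1)}{\nu}\int n(z)f(z)\,dz\le(3+o(1))\int f .
\]
Finally, let $\Zc$ be a maximal packing in $S^+$. Each $E_{x_i}(\delta)$ contains a point of $\Zc$, so $M\le\sum_{z\in\Zc}n(z)\le4\nu\,\#\Zc$. Lemma~\ref{lem:pack} completes the proof.
\end{proof}

\subsection{Covering the target}

The algorithm is unchanged by adding a constant to $U$, so we keep $\min U=0$. An index $j$ marks the objects defined from $(\theta_jU,\theta_jN)$, where $\theta_j=2^{j-J}$. We omit it when only one stage is involved. Fix in advance a maximal packing $\Zc_j$ in $S_j$. Call stage $j$ \emph{good} if $\theta_ju\le L$ at its start, and each $E_z(\eta)$, $z\in\Zc_j$, receives a proposal during its prescribed iterations.

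Suppose that stage $j$ is good. Then all eligible points lie in $S_j^+$, so Lemma~\ref{lem:mass} applies at every moment of the stage. Conversely, by $u\ge0$ and Lemma~\ref{lem:metric}(i), every point with $|x|\le2$ and $\theta_jU(x)\le2L$ is eligible. We claim that, once the prescribed iterations are complete, the centres $x_i$ satisfy
\begin{equation}
\label{eq:cover}
\sum_{i:\,y\in E_{x_i}(2\delta)}k_{x_i}(y)\ge1-o(1)\qquad\text{for all }w\in S_j\text{ and }y\in E_w(3\eta).
\end{equation}

Choose $z\in\Zc_j$ with $w\in E_z(3\eta)$, and a proposed point $x'\in E_z(\eta)$. By Lemma~\ref{lem:metric}(ii), $|y-x'|_{x'}\le8\eta$ and $f(x')\ge e^{-L-1}$. The point $x'$ is eligible, so $H(x')\ge f(x')$ after it has been processed, and at all later moments of the stage. The components with $x'\notin E_{x_i}(\delta)$ contribute at most $L^CN^\kappa e^{-L^2/2}=o(f(x'))$ to $H(x')$. Each of the others satisfies $f(x_i)=(1+o(1))f(x')$ and $y\in E_{x_i}(2\delta)$, and
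\[
|\log k_{x_i}(y)-\log k_{x_i}(x')|\le C\delta\eta/\sigma^2=C/L .
\]
This proves \eqref{eq:cover}.

\subsection{From one stage to the next}

We show that at each stage, if all earlier stages were good, then $\theta u\le L$ and each proposal falls in any given ellipsoid of the packing with conditional probability at least $L^{-6d}/M$.

At stage $0$ we have $1\le\theta_0N<2$. Hence $\theta_0U(0)\le1$ and $G_0\preceq CL\,I$ on $\B$. Since $Q\ge\varphi/10$, the probability is at least $c\eta^dL^{-d/2}\ge L^{-6d}$.

Now let stage $j<J$ be good. By \eqref{eq:cover} at $y=w=x^*$, some centre has $\theta_jU\le C/L$. So the new value of $u$ satisfies $\theta_{j+1}u\le L$. Let $z\in\Zc_{j+1}\subset S_j$. By \eqref{eq:cover} and Lemma~\ref{lem:metric}(ii), the new defensive density satisfies
\[
Q_0\ge\det G_j(z)^{1/2}/M\qquad\text{on }E^j_z(3\eta).
\]
We have $r_j^{-2}\le r_{j+1}^{-2}\le2r_j^{-2}$ and $2G_j=G_{j+1}+8L(2r_j^{-2}-r_{j+1}^{-2})I$. With Lemma~\ref{lem:metric}(i) at stage $j+1$, this gives
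\[
G_{j+1}(z)\preceq2G_j(z)\preceq9G_{j+1}(z).
\]
Thus $E_z^{j+1}(\eta)$ lies in $E_z^j(3\eta)$ and has volume at least $c\eta^d\det G_j(z)^{-1/2}$. Since $Q\ge Q_0/10$, the probability is at least $c\eta^d/M\ge L^{-6d}/M$.

A given ellipsoid is therefore missed by all $\lceil L^{6d+2}M\rceil$ proposals of its stage with probability at most $e^{-L^2}$. By Lemma~\ref{lem:pack} and a union bound, all stages are good with probability at least
\[
1-(J+1)L^CN^\kappa e^{-L^2}\ge1-1/N .
\]

On this event Lemma~\ref{lem:mass} bounds the number of components in every stage, and hence the number of prescribed iterations. In the last stage $f=Z\pi$. From the end of its prescribed iterations onwards, \eqref{eq:cover} gives $H\ge(1-o(1))f$ on $S$. So on $S$,
\[
\frac\pi Q\le\frac54\cdot\frac{\int H}{Z}\cdot\frac fH\le\frac{15}4+o(1)\le4 .
\]
Outside $S$, \eqref{eq:tail} and $Q\ge\varphi/10$ give $\pi/Q\le CN^{-d/2}\le4$. \qed

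\end{appendices}
\end{document}
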